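# The cost of an unknown axis in high-dimensional tests of rotational symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the sample size needed to test rotational symmetry on $\mathbb S^d$ about an unspecified axis against tangent von Mises–Fisher alternatives with concentration $\kappa$, uniformly over the cosine density. For every $\kappa>0$ and every $d$ above an absolute constant, it is
$$d^5/\kappa^4+d^4/\kappa^2+\kappa^2 .$$
With a known axis, the detection threshold of Ebner, García-Portugués and Verdebout corresponds to $d^{3/2}/\kappa^2$ observations. Thus, in the worst case over the cosine density, (*i*) nothing can be detected from $o(d^2)$ observations, and (*ii*) the detectable concentrations form a window bounded on both sides. For spherical symmetry on $\mathbb R^d$ about an unspecified center, the analogous sample size is $d^5/\kappa^4$ when $\kappa\le d$.

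## 1 Introduction

A distribution on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$ is rotationally symmetric if the rotations about some axis leave it unchanged. When the axis $\theta$ is given, symmetry forces the *sign* of an observation, that is, its normalized projection on $\theta^\perp$, to be uniform. Any test of uniformity then yields a test of symmetry. Ebner, García-Portugués and Verdebout (2025, Corollary 3.1) follow this route in high dimensions. They show that suitable Sobolev tests have non-trivial power against tangent von Mises–Fisher (vMF) alternatives with concentration of order $d^{3/4}/\sqrt n$. This holds whatever the law of the *cosine* $X^\top\theta$, and however $n$ and $d$ diverge. The rate is optimal by Cutting et al. (2017). The same reduction gives their tests of spherical symmetry about a given center.

In practice the axis is rarely known. García-Portugués et al. (2020), who introduced the tangent vMF model, treat an unspecified axis for fixed dimension and fixed cosine density. There, estimating the axis costs efficiency because the scores for location and concentration are correlated. When such scores become collinear, rates like $n^{-1/4}$ can appear, as in skew-symmetric models (Hallin and Ley, 2014). High-dimensional work has addressed other questions. Paindaveine and Verdebout (2020) test the value of the axis assuming symmetry, and Jiang and Pham (2025) obtain minimax rates for testing uniformity. Banerjee and Ghosh (2024) give rates for spherical symmetry in terms of a measure of asymmetry. To our knowledge, no detection threshold with explicit dependence on $d$ is available for tangent vMF alternatives with an unspecified axis.

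This paper finds that threshold, and with it the limit to which the corollary above can be extended. Not knowing the axis multiplies the worst-case sample size by at least a constant times $d^{5/2}$. The lower bound comes from two explicit families of tangent vMF laws that are nearly symmetric about a different axis. The matching upper bound rests on a commutator identity, which shows that no cosine density gets closer to symmetry by more than a constant factor.

Section 2 states the main results. Section 3 treats the local alternatives of Ebner et al. (2025) and spherical symmetry, and Section 4 discusses what remains open. The proofs are in Appendices A and B.

## 2 Main results

### 2.1 General setup

Throughout, $d\ge d_0$, where $d_0$ is a sufficiently large absolute constant. The constants $C$ and $c$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute.

Let $\mathcal H_0$ be the set of laws on $\mathbb S^d$ that are rotationally symmetric about some axis. A test $\phi$, based on $n$ independent observations, has level $\alpha$ if $\mathrm E_Q[\phi]\le\alpha$ for all $Q\in\mathcal H_0$.

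Take orthonormal $\theta,\mu\in\mathbb R^{d+1}$, a concentration $\kappa>0$ and a density $g$ on $(-1,1)$. The tangent vMF law $P_{\theta,\mu,\kappa,g}$ is the law of
$$X=V\theta+\sqrt{1-V^2}\,U .$$
Here $V$ has density $g$, and $U$ is independent of $V$, with density proportional to $e^{\kappa u^\top\mu}$ on the unit sphere of $\theta^\perp$. Set
$$N(\kappa,d):=\frac{d^5}{\kappa^4}+\frac{d^4}{\kappa^2}+\kappa^2 .$$

### 2.2 Lower bound

**Theorem 2.1.** *For all $d\ge d_0$, $n\ge1$ and $\kappa>0$, there is a cosine density $g$ such that every test $\phi$ of level $\alpha$ satisfies*
$$\inf_{\theta,\mu}\mathrm E_{\theta,\mu,\kappa,g}[\phi]\le\alpha+C\sqrt{n/N(\kappa,d)} .$$

The test may depend on $\kappa$ and $g$. In particular, the theorem covers all Sobolev tests computed from signs about an estimated axis, for any weights, any estimator and any valid calibration.

### 2.3 A matching test

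Say that a set has *complexity at most $M$* if it is a Boolean combination of at most $M$ polynomial inequalities of degree at most $M$. Let $\mathcal A$ be the class of sets
$$\{x:\ (x^\top e_1,\ x^\top e_2,\ \|x-e_3\|^2)\in D\},$$
where $e_1,e_2,e_3$ are arbitrary vectors and $D\subset\mathbb R^3$ has complexity at most $M$. The absolute constant $M$ is fixed in Appendix A. Define
$$\Delta(P):=\inf_{\theta_*\in\mathbb S^d}\ \sup_{O:\,O\theta_*=\theta_*}\ \sup_{E\in\mathcal A}|P(OE)-P(E)|,$$
with $O$ orthogonal. Let $\phi^*$ be the test that rejects when
$$\Delta(P_n)>C\sqrt{(d+\log(1/\alpha))/n},$$
where $P_n$ is the empirical measure. Testing invariance over a Vapnik–Chervonenkis (VC) class is a classical idea; see Romano (1989). The new ingredient is the following bound, which is uniform in $g$.

**Proposition 2.2.** *For all $d\ge d_0$ and all $\theta,\mu,\kappa,g$,*
$$\Delta(P_{\theta,\mu,\kappa,g})\ge c\sqrt{d/N(\kappa,d)} .$$

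**Theorem 2.3.** *Let $d\ge d_0$ and $\alpha\in(0,1)$. The test $\phi^*$ has level $\alpha$. Its power is at least $1-\alpha$ against every $P_{\theta,\mu,\kappa,g}$ such that*
$$n\ge C\big(1+d^{-1}\log(1/\alpha)\big)N(\kappa,d).$$

Hence no test has non-trivial worst-case power if $n/N\to0$, while uniformly consistent tests exist if $n/N\to\infty$. The latter condition reads
$$\max\{d^{2}n^{-1/2},\ d^{5/4}n^{-1/4}\}\ll\kappa\ll\sqrt n .$$
In the worst case over $g$, this has three consequences.

- Since $N\ge2d^2$, no concentration is detectable when $n=o(d^2)$.
- The detection threshold is $d^2/\sqrt n$ for $d^2\ll n\le d^3$, and $d^{5/4}/n^{1/4}$ for $n\ge d^3$.
- Concentrations $\kappa\gg\sqrt n$ are undetectable.

**Remark 2.4.** Proposition 2.2 depends on the vMF form of the signs. Suppose instead that $U$ has density proportional to $(u^\top\mu)_+^p$ with $p>0$, and that $g(v)\propto(1-v^2)^{(d+p)/2-1}$. Then $X$ has density proportional to $(x^\top\mu)_+^p$. Its signs about $\theta$ are not uniform, yet its law belongs to $\mathcal H_0$.

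## 3 Applications to testing problems

### 3.1 Local alternatives with uniform cosines

The cosine density in Theorem 2.1 depends on $\kappa$. A polynomial loss already occurs for $g_0(v)\propto(1-v^2)^{d/2-1}$, the cosine density of the uniform law.

**Proposition 3.1.** *If $d\ge d_0$ and $\kappa\le d/8$, every test $\phi$ of level $\alpha$ satisfies*
$$\inf_{\theta,\mu}\mathrm E_{\theta,\mu,\kappa,g_0}[\phi]\le\alpha+C\sqrt n\,\big(\kappa^2d^{-5/2}+\kappa d^{-2}\big).$$

Take $\kappa=\tau d^{3/4}/\sqrt n$ with $\tau$ fixed and $n,d\to\infty$. With a known axis, the Rayleigh test has limiting power $1-\Phi(z_\alpha-\tau^2/\sqrt2)$ (Ebner et al., 2025). With an unknown axis, the bound above is $\alpha+C(\tau^2d^{-1}n^{-1/2}+\tau d^{-5/4})$, which tends to $\alpha$ for all growth rates.

### 3.2 Spherical symmetry

Now let the null hypothesis consist of the laws on $\mathbb R^d$ that are spherically symmetric about some point. The alternatives are the laws of $x_0+RU$. Here $U$ is vMF on $\mathbb S^{d-1}$ with direction $\mu$ and concentration $\kappa$, and $R>0$ is independent of $U$ and has a density. For $x_0=0$, these are the vMF alternatives simulated by Ebner et al. (2025, Section 4).

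**Theorem 3.2.** *Let $d\ge d_0$, $n\ge1$ and $\kappa>0$.*

*(i) There is a radial density for which every test of level $\alpha$ has minimal power over $(x_0,\mu)$ at most $\alpha+C\sqrt{n/(d^5\kappa^{-4}+d)}$.*

*(ii) There is a test of level $\alpha$, not depending on $\kappa$, whose power is at least $1-\alpha$ for all $x_0$, $\mu$ and radial densities whenever $n\ge C(1+d^{-1}\log(1/\alpha))(d^5\kappa^{-4}+\kappa)$.*

*(iii) If $R^2\sim\chi^2_d$ and $\kappa\le\sqrt d$, every test of level $\alpha$ has minimal power over $(x_0,\mu)$ at most $\alpha+C\sqrt n\,\kappa d^{-5/4}$.*

Parts (*i*) and (*ii*) match for $\kappa\le d$. The worst-case detection threshold is therefore $d^{5/4}/n^{1/4}$ when $n\gg d$, and no concentration is uniformly detectable when $n=o(d)$.

## 4 Discussion

The known-axis theory offers the rate $d^{3/4}/\sqrt n$ for every cosine density and every growth rate of $d$. Without the axis, a guarantee valid for every cosine density requires at least order $d^2$ observations, and Theorems 2.1 and 2.3 give its exact order.

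Three questions remain. We have not identified the sharp constants. The test $\phi^*$ shows that the lower bound is attained, but we do not have an efficient algorithm for it. Finally, the bounds of Theorem 3.2 do not match when $\kappa\gg d$.

## Appendix A. Main proofs

### Proof of Theorem 2.1

We apply Lemma B.2 to two constructions, using its notation. In each, $\bar Q$ satisfies the null hypothesis. The total variation bound of the lemma therefore bounds the excess of the average power over the level.

*An axis orthogonal to the true one.*

Fix $\mu$, and let $Q$ have density proportional to $e^{\kappa x^\top\mu}$ on $\mathbb S^d$. Write $X=Y\mu+\sqrt{1-Y^2}\,W$. Lemma B.1 applies to $Y$ with $k=d+1$, so the mode $m$ of $Y$ satisfies $\kappa(1-m^2)=(d-2)m$.

For a unit vector $\xi\perp\mu$, put
$$t=W^\top\xi,\qquad V=X^\top\xi=t\sqrt{1-Y^2},\qquad S=\sqrt{1-V^2}.$$
Let $P_\xi$ have density proportional to $\exp\{\kappa(Y-m)/S\}$ on $\mathbb S^d$. The ratio $Y/S$ is the $\mu$-coordinate of the sign about $\xi$. Hence $P_\xi=P_{\xi,\mu,\kappa,g}$ with
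$$g(v)\propto(1-v^2)^{d/2-1}\exp\{-\kappa m(1-v^2)^{-1/2}\}.$$
Its density with respect to $Q$ is proportional to $e^\ell$, where
$$\ell=\kappa(Y-m)\Big(\frac1S-1\Big)=\frac{\kappa(Y-m)(1-Y^2)\,t^2}{S(1+S)} .$$
This is even in $t$, so $I_1=0$.

Put $L=\kappa|Y-m|(1-Y^2)/d$. Since $S^2\ge1-t^2$, we have $|\ell|\le Ldt^2/\sqrt{1-|t|}$. If $Y\le m$, then $\ell\le0$. If $Y>m$, then $\kappa(1-Y^2)\le dm$ and $m(Y-m)\le Y^2/4\le S^2/4$, so $L\le1/4$ and $\ell\le dt^2/8$.

Lemma B.1 and the inequality $1-Y^2\le1-m^2+2|Y-m|$ give
$$\mathrm E_Q[L^2]\lesssim\frac{\kappa^2(1-m^2)^4}{d^3}\asymp\frac{\kappa^2d}{(\kappa+d)^4}\le\frac1d .$$
In particular $Q(L>2)\le1/2$, and Lemma B.2 bounds the excess power by
$$C\sqrt n\,\kappa/(\kappa+d)^2\asymp\sqrt{n/(d^4\kappa^{-2}+\kappa^2)} .\tag{1}$$

*A displaced center in $\mathbb R^d$.*

Write $x=YW$ with $Y=\|x\|$, and put $\Lambda=\sqrt{Y^2+\kappa^2}$. Let $Q$ have density proportional to $e^{-\Lambda}$. Let $P_\xi$ be the law of $-\kappa\xi+RU$, where $U$ is vMF with direction $\xi$ and concentration $\kappa$, and $R$ is independent of $U$ with density proportional to
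$$r^{d-1}\exp(-r-\kappa^2/r).$$
For $r=\|x+\kappa\xi\|$ we have $r^2=\Lambda^2+2\kappa x^\top\xi$. Up to a constant, the log-density of $P_\xi$ is therefore
$$-r-\frac{\kappa^2}r+\frac{\kappa(x^\top\xi+\kappa)}r=-\Lambda-\frac{(r-\Lambda)^2}{2r}.$$
Thus $dP_\xi/dQ\propto e^\ell$, where, with $t=W^\top\xi$,
$$\ell=-\Lambda\,\omega(u)\le0,\qquad u=\frac{2\kappa Yt}{\Lambda^2},\qquad\omega(u)=\frac{(\sqrt{1+u}-1)^2}{2\sqrt{1+u}} .$$
Here $|u|\le|t|$ and $\omega(u)\le u^2/(2\sqrt{1-|u|})$. Since $\omega(u)=u^2/8+O(|u|^3)$ near zero, also $|\omega(u)-\omega(-u)|\lesssim|u|^3/\sqrt{1-|u|}$.

Put $L=\kappa^2Y^2/(d\Lambda^3)$, so that $\Lambda u^2=4Ldt^2$. Then, for $f=e^\ell$,
$$|\ell|\le\frac{2Ldt^2}{\sqrt{1-|t|}},\qquad|f-\check f|\lesssim\frac{Ld|t|^3}{\sqrt{1-|t|}} .\tag{2}$$

To control $L$, use the integration by parts formula $\mathrm E_Q[\operatorname{div}G]=\mathrm E_Q[G^\top x/\Lambda]$ and put $D=Y^2/\Lambda$. The choices $G=x$ and $G=Dx$, together with $x^\top\nabla D\le2D$, give $\mathrm E_Q[D]=d$ and $\operatorname{Var}_Q[D]\le2d$. The choice $G=x/Y^2$ gives
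$$(d-2)\mathrm E_Q[Y^{-2}]=\mathrm E_Q[\Lambda^{-1}]\le\mathrm E_Q[Y^{-2}]^{1/2},$$
so $\mathrm E_Q[Y^{-2}]\le(d-2)^{-2}$. There are two cases.

- If $\kappa\le d$, then $L\le\min\{1,\kappa^2/(dY)\}$, so $\mathrm E_Q[L^2]\lesssim\kappa^4/d^4$.
- If $\kappa>d$, then $L\le D/d$, so $Q(L>2)\le2/d$.

Lemma B.2(*ii*) now gives $I_2\lesssim\min\{1,\kappa^4/d^4\}$. For $I_1$, use (2) on $\{L\le2\}$ and $(f-\check f)^2\le f+\check f$ elsewhere:
$$I_1\lesssim d^{-1}\mathrm E_Q[L^21_{\{L\le2\}}]+Q(L>2)\lesssim d^{-1}\min\{1,\kappa^4/d^4\}.$$
By Lemma B.2(*i*), the total variation distance is at most
$$C\sqrt{n/(d^5\kappa^{-4}+d)} .\tag{3}$$

*Transfer to the sphere.*

Fix $e\in\mathbb S^d$, identify $\mathbb R^d$ with $e^\perp$, and let $\pi_\lambda(x)=(e+\lambda x)/\|e+\lambda x\|$. The image of $\bar Q$ under $\pi_\lambda$ is rotationally symmetric about $e$.

Let $O_\lambda$ be the rotation in the plane of $e$ and $\xi$ that takes $e$ to $\pi_\lambda(-\kappa\xi)$. The law of $O_\lambda\pi_\lambda(RU)$ is tangent vMF with concentration $\kappa$, and its cosine density does not depend on $\xi$. As $\lambda\to0$, the map $\pi_\lambda^{-1}O_\lambda\pi_\lambda$ converges to $x\mapsto x-\kappa\xi$ in $C^1$ on compact sets.

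By a change of variables and Scheffé's lemma, the total variation distance between this law and the image of $P_\xi$ tends to zero. By equivariance, that distance does not depend on $\xi$. Hence (3) also holds on the sphere for small enough $\lambda$. The smaller of (1) and (3) is $O(\sqrt{n/N})$. ∎

### Proof of Proposition 2.2

Write $\langle x\rangle=\sqrt{1+x^2}$. Let $T$ and $m$ be as in Lemma B.1 with $k=d$. The variable $T/\sqrt{1-T^2}$ has density
$$p_\kappa(b)\propto\langle b\rangle^{-d}e^{\kappa b/\langle b\rangle}.$$
Put
$$s=(1-m^2)^{-1/2},\qquad b_0=ms,\qquad\delta=\frac m{s^2\sqrt d}.$$
Then $s=\langle b_0\rangle$ and $\kappa=(d-3)ms^2$.

The proposition reduces to the following lemma on the plane. It is a quantitative instance of the incompatibility of two families of conditional laws, a notion studied by Arnold and Press (1989).

**Lemma A.1.** *There is an absolute constant $M_0$ with the following property. Let $\gamma\in[0,1]$, and let $P$ and $Q$ be laws of $(a,b)\in\mathbb R^2$ such that:*

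- *under $P$, $b$ has density $p_\kappa$ and is independent of $\zeta=(\gamma b-a)/\langle b\rangle$;*
- *under $Q$, $a$ has density $p_0$ and is independent of $\zeta'=(b-\gamma a)/\langle a\rangle$.*

*Suppose that $|P(D)-Q(D)|\le\varepsilon$ for all $D$ of complexity at most $M_0$. Then $\varepsilon\gtrsim\delta$ if $\gamma\le1/2$, and $\varepsilon\gtrsim m^2/s$ if $\gamma>1/2$.*

**Proof of Lemma A.1.** We may assume $\varepsilon\le0.1$. Put
$$A=\sqrt d\,a,\qquad B=\sqrt d\,(b-b_0)/s,\qquad Z=\sqrt d\,(\gamma b-a).$$
The map $t\mapsto t/\sqrt{1-t^2}$ has derivative $(1-t^2)^{-3/2}$. Lemma B.1 therefore gives an absolute $K\ge1$ with
$$P(|B|>K)\le0.1,\qquad Q(|A|>K)\le0.1 .$$
Take $d_0\ge144K^2$. Then $\langle b\rangle\asymp s$ on $\Omega=\{|B|\le2K\}$.

*A commutator identity.*

Consider the vector fields
$$\mathcal X=(1+a^2)\partial_a+(\gamma+ab)\partial_b,\qquad\mathcal Y=(\gamma+ab)\partial_a+(1+b^2)\partial_b$$
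and, for $j=1,2$, the operators
$$\mathcal L_j=\mathcal X-(d-j)a,\qquad\mathcal M_j=\mathcal Y+\kappa/\langle b\rangle-(d-j)b .$$
We have $\mathcal Y\zeta=0$ and $\mathcal X\zeta'=0$. In the coordinates $(\zeta,b)$, it follows that $p_\kappa\mathcal M_2H=\partial_b\{(1+b^2)p_\kappa H\}$. The same holds for $\mathcal L_2$ and $p_0$ in the coordinates $(\zeta',a)$. Conditioning on $\zeta$ or $\zeta'$ gives the Stein identities
$$\mathrm E_P[\mathcal M_2H]=0,\qquad\mathrm E_Q[\mathcal L_2H]=0,\tag{4}$$
each valid when $H$ is $C^1$ and both $H$ and the integrand are bounded.

Evaluating on $a$ and $b$ shows that $\mathcal X\mathcal Y-\mathcal Y\mathcal X=b\mathcal X-a\mathcal Y$. Also $\mathcal Xb=\mathcal Ya$. On expanding, all derivatives of $F$ cancel in
$$(\mathcal L_2\mathcal M_1-\mathcal M_2\mathcal L_1)F=\Big\{\mathcal X\Big(\frac\kappa{\langle b\rangle}\Big)+\frac{\kappa a}{\langle b\rangle}\Big\}F=-\frac{\kappa Z}{\sqrt d\,\langle b\rangle^3}\,F.\tag{5}$$

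*A bounded test function.*

Let $\sigma(x)=x/\langle x\rangle$. Fix a $C^2$ piecewise polynomial $\chi$ with $1_{[-K,K]}\le\chi\le1_{[-2K,2K]}$. For $\eta>0$ with $\eta\ge1-\gamma^2$, set
$$F=\chi(B)\,\sigma(Z/\eta)/\langle A\rangle,\qquad\Psi=\mathcal L_2\mathcal M_1F .$$
We claim that $|\Psi|\lesssim ds$.

Say that a function $h$ has *order $w$*, for a positive function $w$, if on $\Omega$
$$|h|+\frac{|\mathcal Xh|}{\sqrt d\,\langle A\rangle}+\frac{|\mathcal Yh|}{\sqrt d\,s}+\frac{|\mathcal X\mathcal Yh|}{ds\langle A\rangle}\lesssim w .$$
Orders multiply under products. If $h$ has order $\langle h\rangle$ and $|\varphi^{(j)}(x)|\lesssim\langle x\rangle^{-p-j}$ for $j=0,1,2$, the chain rule shows that $\varphi(h)$ has order $\langle h\rangle^{-p}$.

With $z=Z/\eta$, direct calculation gives:

| $h$ | $\mathcal Xh$ | $\mathcal Yh$ | $\mathcal X\mathcal Yh$ |
|---|---|---|---|
| $A$ | $\sqrt d+A^2/\sqrt d$ | $\gamma\sqrt d+Ab$ | $b\,\mathcal XA+A\,\mathcal Xb$ |
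| $B$ | $\sqrt d\,(\mathcal Xb)/s$ | $\sqrt d\,\langle b\rangle^2/s$ | $2\sqrt d\,b\,(\mathcal Xb)/s$ |
| $z$ | $az-\sqrt d\,(1-\gamma^2)/\eta$ | $bz$ | $b\,\mathcal Xz+z\,\mathcal Xb$ |

On $\Omega$ we have $|b|\lesssim s$ and $|\mathcal Xb|\lesssim s\langle A\rangle$. Hence each $h$ in the table has order $\langle h\rangle$, and $F$ has order $1/\langle A\rangle$.

Next let $q(b)=\kappa/\langle b\rangle-(d-1)b$. Then $q(b_0)=-2b_0$, and $|q'|\lesssim d$ on $\Omega$. So $|q|\lesssim\sqrt d\,s$ and $|\mathcal Xq|\lesssim ds\langle A\rangle$ there. Since $\mathcal M_1F=\mathcal YF+qF$, we obtain
$$|\mathcal M_1F|\lesssim\sqrt d\,s/\langle A\rangle,\qquad|\mathcal X\mathcal M_1F|\lesssim ds .$$
As $d|a|=\sqrt d\,|A|$, the claim follows.

The function $\mathcal L_1F$ and the right side of (5) are also bounded. Thus (4) and (5) give
$$\mathrm E_P\Big[\frac{\kappa ZF}{\sqrt d\,\langle b\rangle^3}\Big]=\mathrm E_Q[\Psi]-\mathrm E_P[\Psi].$$
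The function $\Psi$ is semialgebraic jointly in $(a,b)$ and the real parameters $(d,m,\gamma,\eta)$. By the Tarski–Seidenberg theorem, its superlevel sets have complexity bounded by an absolute constant. Choose $M_0$ to cover these sets and the events used below. Integrating over levels then bounds the right side by $Cds\varepsilon$.

Since $\kappa\asymp dms^2$ and $Z\sigma(Z/\eta)\ge Z^2/(\eta+|Z|)$, we arrive at
$$\mathrm E_P\Big[1_{\{|B|\le K\}}\frac{Z^2}{(\eta+|Z|)\langle A\rangle}\Big]\lesssim\frac\varepsilon\delta .\tag{6}$$
It remains to show that $Z$ cannot be too small.

*Fluctuations of $Z$.*

Under $Q$, the density of $A$ is proportional to $(1+A^2/d)^{-d/2}$, which lies between $e^{-A^2/2}$ and $1$. The density is therefore at most $(2\pi)^{-1/2}$, and $Q(1/8\le|A|\le K)\ge0.8$. Moreover,
$$Z=\gamma\sqrt d\,\zeta'\langle a\rangle-(1-\gamma^2)A,$$
and the sign of $A$ is uniform given $(\zeta',|A|)$. So the event $\{|A|\le K,\ |Z|\ge(1-\gamma^2)/8\}$ has $Q$-probability at least $0.4$. Its intersection with $\{|B|\le K\}$ has $P$-probability at least $0.2$. Taking $\eta=1-\gamma^2$ in (6) gives
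$$1-\gamma^2\lesssim\varepsilon/\delta,\tag{7}$$
which is trivial if $\gamma=1$. This settles the case $\gamma\le1/2$.

From now on let $\gamma>1/2$, and put $\beta=\sqrt d\,b_0$. Since $\delta\beta=m^2/s$, it suffices to prove that $\beta\lesssim\varepsilon/\delta$.

*Large drift: $\beta\ge12K$.*

The event $\{|A|\le K,\ |B|\le K\}$ has $P$-probability at least $0.7$. On it, using $s\le1+\beta/\sqrt d$,
$$Z=\gamma(\beta+sB)-A\ge\beta/4-3K/2\ge\beta/8 .$$
Now apply (6) with $\eta=1$.

*Small drift: $\beta<12K$.*

Here $s\le2$ and $\kappa\asymp\beta\sqrt d\lesssim\sqrt d$. On $\{|B|\le K\}$ we have $\langle A\rangle\lesssim1+|Z|$. Insert $Z^2/(\eta+|Z|)\ge|Z|-\eta$ in (6), let $\eta\downarrow1-\gamma^2$, and use (7). This gives
$$\mathrm E_P\big[1_{\{|B|\le K\}}\min\{|Z|,1\}\big]\lesssim\varepsilon/\delta .$$

Write $T=b/\langle b\rangle$, and let $\mathrm E_0$ denote expectation when $b$ has density $p_0$. Since $1\le\mathrm E_0[e^{\lambda T}]\le e^{\lambda^2/(2d)}$, the Cauchy–Schwarz inequality gives $\mathrm E_P[\langle b\rangle]\lesssim1$. Also $Z=\sqrt d\,\zeta\langle b\rangle$, so
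$$\min\{\sqrt d|\zeta|,1\}\le\min\{|Z|,1\}\le\langle b\rangle\min\{\sqrt d|\zeta|,1\}.$$
The independence of $\zeta$ and $b$ now removes the indicator:
$$\mathrm E_P[\min\{|Z|,1\}]\lesssim\varepsilon/\delta .\tag{8}$$

On the other hand, by the symmetry of $p_0$,
$$\mathrm E_P[\sigma(\gamma\sqrt d\,b)]=\frac{\mathrm E_0[\sigma(\gamma\sqrt d\,b)\sinh(\kappa T)]}{\mathrm E_0[e^{\kappa T}]}\gtrsim\kappa\,\mathrm E_0[T\sigma(\gamma\sqrt d\,b)]\gtrsim\frac\kappa{\sqrt d}\asymp\beta .$$
The last inequality holds because $\sqrt d|b|\ge1/8$ with $p_0$-probability at least $0.9$.

Finally, $\mathrm E_Q[\sigma(A)]=0$, so $|\mathrm E_P[\sigma(A)]|\le2\varepsilon$. Since $|\sigma(\gamma\sqrt d\,b)-\sigma(A)|\le2\min\{|Z|,1\}$, (8) yields $\beta\lesssim\varepsilon+\varepsilon/\delta\lesssim\varepsilon/\delta$. ∎

We return to the proposition. Let $P=P_{\theta,\mu,\kappa,g}$. Fix any $\theta_*$, and let $\varepsilon$ be the double supremum in the definition of $\Delta(P)$.

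*Moving the axis into the plane of $\theta$ and $\mu$.*

Call this plane $\Pi$. Choose an orthonormal basis $(\theta',\xi)$ of $\Pi$ with $\xi\perp\theta_*$ and $\gamma:=\xi^\top\mu\ge0$. Choose a unit vector $e$ orthogonal to $\Pi$ and to $\theta_*$. The law $P$ is invariant under the group $\mathcal G$ of orthogonal maps that fix $\Pi$ pointwise.

Let $O$ fix $\theta'$, and write $O\xi=\xi\cos\varphi+e'\sin\varphi$ with a unit vector $e'\perp\Pi$. Let $J$ be the rotation by $\varphi$ in the plane of $\xi$ and $e$. It fixes both $\theta_*$ and $\theta'$. Take $G_1\in\mathcal G$ with $G_1e=e'$. Then $G_2=(G_1J)^{-1}O$ fixes $\theta'$ and $\xi$, so $G_2\in\mathcal G$. Hence, for $E\in\mathcal A$,
$$|P(OE)-P(E)|=|P(JG_2E)-P(G_2E)|\le\varepsilon .$$
Averaging over $O$ gives an absolutely continuous law $Q$, rotationally symmetric about $\theta'$, with $|P(E)-Q(E)|\le\varepsilon$ on $\mathcal A$.

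*Applying the lemma.*

Let $\rho$ be the distance from $X$ to $\Pi$, and put $a=X^\top\xi/\rho$ and $b=X^\top\mu/\rho$. Under $P$, we have $b=T/\sqrt{1-T^2}$ with $T=U^\top\mu$, while
$$\zeta=-(\xi^\top\theta)V/\sqrt{1-V^2}.$$
Under $Q$, the variable $a$ is the same function of the $\xi$-coordinate of the uniform sign about $\theta'$. With $V'=X^\top\theta'$,
$$\zeta'=(\mu^\top\theta')V'/\sqrt{1-V'^2}.$$
By Tarski–Seidenberg, there is an absolute $M$ for which the events $\{(a,b)\in D\}$, with $D$ of complexity at most $M_0$, belong to $\mathcal A$. Lemma A.1 therefore gives $\varepsilon\gtrsim\min\{\delta,m^2/s\}$. By Lemma B.1,
$$\frac d{\delta^2}\asymp\frac{(\kappa+d)^4}{\kappa^2}\asymp\frac{d^4}{\kappa^2}+\kappa^2,\qquad\frac{ds^2}{m^4}\asymp\frac{(\kappa+d)^5}{\kappa^4}\asymp\frac{d^5}{\kappa^4}+\kappa .\tag{9}$$
Both quantities are $O(N)$, which proves the proposition. ∎

### Proof of Theorem 2.3

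Suppose a class of sets has $k$ real parameters and is defined by a Boolean formula in boundedly many polynomial inequalities of bounded degree. Then its VC dimension is $O(k)$ (Goldberg and Jerrum, 1995, Theorem 2.2). The class $\mathcal A$ is a union of boundedly many such classes with $k=O(d)$, so its VC dimension is $O(d)$.

A class of VC dimension $v$ satisfies $\mathrm E[\sup_E|P_n(E)-P(E)|]\lesssim\sqrt{v/n}$ (Vershynin, 2018, Theorem 8.3.23). By the bounded differences inequality, with probability at least $1-\alpha$,
$$|\Delta(P_n)-\Delta(P)|\le2\sup_{E\in\mathcal A}|P_n(E)-P(E)|\le C\sqrt{(d+\log(1/\alpha))/n}.$$
Use this $C$ in the definition of $\phi^*$. The level follows because $\Delta=0$ on $\mathcal H_0$, and the power follows from Proposition 2.2. ∎

### Proof of Proposition 3.1

In the first construction for Theorem 2.1, take $P_\xi=P_{\xi,\mu,\kappa,g_0}$. Then $\ell=\kappa Y(1/S-1)$, which is again even in $t$. Since $|Y|\le S$, we have $\ell\le\kappa(1-S)\le\kappa t^2\le dt^2/8$.

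Lemma B.2(*ii*) applies with $L=\kappa|Y|/d\le1/8$. Lemma B.1 gives $\mathrm E_Q[Y^2]\lesssim\kappa^2/d^2+1/d$. Hence $I_1=0$ and $I_2\lesssim\kappa^4/d^4+\kappa^2/d^3$, and Lemma B.2(*i*) concludes the proof. ∎

### Proof of Theorem 3.2

Part (*i*) is (3).

For (*ii*), define $\Delta$ using the isometries that fix a candidate center. The class $\mathcal A$ is invariant under isometries, so we may take $x_0=0$. Write a candidate center as $h\mu+w$ with $w\perp\mu$, and choose a unit vector $e$ orthogonal to $\mu$ and $w$. Rotations about this center in the plane of $\mu$ and $e$ also fix $h\mu$.

The factorization in the proof of Proposition 2.2 now applies with $\xi=\mu$, and with $\mathcal G$ the group fixing the line $\mathbb R\mu$ pointwise. It gives a law $Q$ that is spherically symmetric about $h\mu$ and within $\varepsilon$ of $P$ on $\mathcal A$. Let $\rho$ be the distance from $X$ to that line, and put
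$$b=X^\top\mu/\rho,\qquad a=(X^\top\mu-h)/\rho .$$
Lemma A.1 applies with $\gamma=1$, $\zeta=h/R$ and $\zeta'=h/\|X-h\mu\|$. Thus $\Delta(P)\gtrsim m^2/s$, and (*ii*) follows from (9) and the proof of Theorem 2.3.

For (*iii*), let $Q=\mathcal N_d(0,I)$ and $\lambda=\kappa/\sqrt d\le1$. Let $P_\xi$ be the alternative with $\mu=\xi$ and $x_0=-\lambda\xi$. Put $X'=X+\lambda\xi$, $r=\|X'\|$ and $T=\xi^\top X'/r$. Then $dP_\xi/dQ\propto f=e^\ell$ with $\ell=\lambda T(\sqrt d-r)$.

If $X'$ is standard normal, then $\sqrt d\,T$, $rT$ and $r-\sqrt d$ have bounded sub-Gaussian norms. The law of $X'$ under $Q$ has a density of $L^2$ norm at most $e^{1/2}$ with respect to the standard normal law. By Cauchy–Schwarz, $\|\ell\|_8\lesssim\kappa/d$ and $\|e^{|\ell|}\|_8\lesssim1$ under $Q$. The inequalities of Jensen and Hölder give $c_f\gtrsim1$ and
$$I_1\le4I_2\lesssim\|f-1\|_4^2\,\|e^{-\ell}\|_2\lesssim\kappa^2/d^2 .$$
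Now apply Lemma B.2(*i*). ∎

## Appendix B. Required results

Let $t$ be a coordinate of a uniform vector on $\mathbb S^{d-1}$. Since $t^2$ has a beta law, the even moments of $\sqrt d\,t$ are at most those of a standard normal variable, and $\mathrm E[(1-|t|)^{-6}]\lesssim1$ for $d\ge d_0$. We use these facts freely.

**Lemma B.1.** *Let $k\in\{d,d+1\}$ and $\kappa\ge0$. Let $T$ have density proportional to $e^{\kappa t}(1-t^2)^{(k-3)/2}$ on $(-1,1)$. Its mode $m$ solves $\kappa(1-m^2)=(k-3)m$. Moreover, $m\asymp\kappa/(\kappa+d)$, $1-m^2\asymp d/(\kappa+d)$, and*
$$\mathrm P\big[|T-m|>j(1-m^2)/\sqrt d\big]\le2e^{-j/16},\qquad j=1,2,\ldots$$

**Proof.** The equation for the mode gives $m/(1-m)\asymp\kappa/d$, and hence both order estimates. The log-density is concave, with second derivative $-(k-3)(1+t^2)/(1-t^2)^2$.

Put $h=(1-m^2)/\sqrt d$. For $|t-m|\le h$ we have $1-t^2\le2(1-m^2)$, so the second derivative is at most $-1/(8h^2)$. The log-density thus falls by at least $1/16$ between $m$ and $m\pm h$. By concavity, it falls at least as much over every step of length $h$ away from $m$. Integrating gives the tail bound. ∎

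The next lemma is a version of the classical second-moment method for mixtures (Ingster and Suslina, 2003).

**Lemma B.2.** *Under $Q$, let $W$ be uniform on $\mathbb S^{d-1}$ and independent of $Y$. For $\xi\in\mathbb S^{d-1}$, let $P_\xi$ have $Q$-density $f(Y,t)/c_f$, where $t=W^\top\xi$ and $f=e^\ell$. Put $\check f(y,t)=f(y,-t)$, $\bar f=\mathrm E_Q[f\mid Y]$, $d\bar Q=(\bar f/c_f)\,dQ$, and*
$$I_1=c_f^{-1}\mathrm E_Q[(f-\check f)^2/\bar f],\qquad I_2=c_f^{-1}\mathrm E_Q[(f-\bar f)^2/\bar f].$$

*(i) With $\xi$ uniform,*
$$\mathrm{TV}\Big(\int P_\xi^{\otimes n}\,d\xi,\ \bar Q^{\otimes n}\Big)\lesssim\sqrt{nI_1/\sqrt d+nI_2/d}\,.$$

*(ii) Suppose that $\ell\le dt^2/8$ and $|\ell|\le2Ldt^2/\sqrt{1-|t|}$ for some $L=L(Y)$. Suppose also that $\ell\le0$ on $\{L>2\}$ and that $Q(L>2)\le1/2$. Then $\bar f\gtrsim1$ on $\{L\le2\}$, $c_f\gtrsim1$, and $I_2\lesssim\mathrm E_Q[\min\{L^2,1\}]$.*

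**Proof.** (*i*) We may assume that $\nu:=nI_1/\sqrt d+nI_2/d\le1/8$. Given $Y$, expand $f/\bar f-1$ in Gegenbauer polynomials of $t$. Let $w_k$ be the squared $L^2(\bar Q)$ norm of the term of degree $k$. Then $w_0=0$, $\sum_kw_k=I_2$ and $w_1\le I_1$.

With $u=\xi^\top\xi'$, the Funk–Hecke formula gives
$$\mathrm E_{\bar Q}\Big[\frac{dP_\xi}{d\bar Q}\frac{dP_{\xi'}}{d\bar Q}\Big]=1+\sum_{k\ge1}w_kG_k(u),$$
where $G_k$ is the Gegenbauer polynomial of index $d/2-1$ normalized by $G_k(1)=1$. In particular $G_1(u)=u$.

Laplace's formula states that $G_k(u)=\mathrm E[(u+i\sqrt{1-u^2}\,v)^k]$, where $v$ is a coordinate of a uniform vector on $\mathbb S^{d-2}$. Hence $|G_k(u)|\le u^2+1/(d-1)$ for $k\ge2$, and
$$n\sum_kw_kG_k(u)\le\nu\big(\sqrt d|u|+du^2+2\big)\le\nu(2du^2+3).$$
The chi-square divergence of the mixture from $\bar Q^{\otimes n}$ is therefore at most $e^{3\nu}(1-4\nu)^{-1/2}-1\lesssim\nu$. Total variation is at most the square root of this divergence.

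(*ii*) Conditionally on $Y$, we have $\|\ell\|_6\lesssim L$. On $\{L\le2\}$, Jensen's inequality gives $\bar f\gtrsim1$, and hence $c_f\gtrsim1$. Since $(f-1)^2\le\ell^2e^{dt^2/4}$ and $\mathrm E[e^{3dt^2/8}]\le2$, Hölder's inequality gives
$$\mathrm E_Q[(f-\bar f)^2\mid Y]\le\mathrm E_Q[(f-1)^2\mid Y]\lesssim L^2 .$$
On $\{L>2\}$ we have $f\le1$, so $\mathrm E_Q[(f-\bar f)^2\mid Y]\le\bar f$. Combining the two cases bounds $I_2$. ∎
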